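# How Many Weights Does It Take to Find the Sparsest Point of a Gaussian Polyhedral Set?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighted $\ell_1$-algorithms form each weight from earlier iterates. Zhao and Luo observed that further iterations rarely rescue a run that starts badly, and they proposed using the dual slack variable instead. We ask how many weighted $\ell_1$-problems the best possible rule of each kind must solve. The matrix is $m\times n$ Gaussian, and the sparsest point has $k$ randomly placed nonzero entries with a continuous limiting profile. We assume $k\to\infty$, $k=n^{o(1)}$ and $m\sim2\rho k\log n$, and ties are broken lexicographically. The best rule based on iterates needs $n^{E(\rho)+o(1)}$ problems, for an explicit exponent $E$ and all but countably many $\rho$. For equal entries, $E(\rho)=\max\{0,1-\rho\}$. When $\rho<1$, weights chosen independently of the data need $n^{(1-\rho+o(1))k}$ problems, whereas $k+3$ suffice if the dual slacks are reported. The lower bounds allow unlimited computation and extend to all $k=o(n)$, with $n/k$ in place of $n$. The two adaptive rules that give the upper bounds use exhaustive search.

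**Key words.** Polyhedral set, sparsest point, reweighted $\ell_1$-algorithm, optimal weight, dual slack variable, iteration complexity

**AMS subject classifications:** 90C05, 90C26, 90C60, 94A12

## 1 Introduction

Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, consider the task of finding the sparsest point of

$$P=\{x\in\mathbb R^n:\ Ax=b,\ x\ge0\}$$

by solving a sequence of weighted $\ell_1$-problems

$$\min\{w^Tx:\ x\in P\},\qquad w\in\mathbb R^n_+. \tag{1}$$

The dual of (1) maximizes $b^Ty$ subject to $s=w-A^Ty\ge0$, and $s$ is the dual slack. Zhao and Luo [22] call a weight *optimal* if every solution of (1) is a sparsest point. Such weights always exist, and the difficulty is to reach one.

The usual methods [2, 9, 14, 21] compute the next weight from the current iterate. Zhao and Luo argue that these methods can be trapped by a wrong support. They also report, from Gaussian experiments, that success tends to come within a few iterations or not at all [22, Sections 1 and 5]. Their remedy, continued in [20], is to compute the weight from a convex program in the dual slack.

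This leaves open whether the trouble lies in the particular update formulas or in the iterates themselves. We therefore ask: *if a rule may use all previous iterates in any way, how many problems (1) must it solve, and how much does the dual slack save?*

We answer this for Gaussian $A$ and a planted $k$-sparse point, with $m\sim2\rho k\log(n/k)$. On this scale, ordinary $\ell_1$-minimization has its threshold at $\rho=1$ [7]. Suppose that Assumption 2.1 below holds, $k=n^{o(1)}$ and $\rho<1$. The least number of problems that gives success with probability $1/2$ is then as follows.

| The weights depend on | Number of problems | Reference |
|---|---|---|
| no data | $n^{(1-\rho+o(1))k}$ | Theorem 5.1 |
| the iterates | $n^{E(\rho)+o(1)}$, if $E$ is continuous at $\rho$ | Theorems 3.1 and 4.2 |
| the iterates and dual slacks | at most $k+3$ | Theorem 5.3 |

The exponent $E$ is defined in (4). When the nonzero entries are equal, one problem suffices for $\rho>1$, but every iterate-based rule needs $n^{1-\rho-o(1)}$ problems for $\rho<1$. Thus the behavior reported in [22] persists, in this regime, whatever the update formula. The upper bounds in the last two rows use exhaustive search between problems, so they measure information and not running time.

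The closest rigorous work is by Khajehnejad, Xu, Avestimehr and Hassibi [12]. They show that a particular two-step method improves the $\ell_1$-threshold for certain distributions of the entries. Particular concave penalties have been studied through message passing and replica calculations [15, 23]. Barriers for sparse regression are known for local search [10], for low-degree polynomials [1], and for a bounded number of first-order iterations [3]. These models do not include repeated exact solutions of linear programs. Lower bounds with a linear optimization oracle [13] concern the approximate minimization of convex functions. We know of no earlier bound that applies to all reweighting rules.

Section 2 describes the model. Section 3 proves the lower bound for iterate-based rules, and Section 4 constructs a matching rule. Section 5 treats fixed weights and dual slacks.

## 2 Preliminary

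### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $a_j$ for the columns of $A$, $e$ for the vector of ones, $e_i$ for the unit vectors, and $J_+(x)$ for the support of $x\ge0$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\overline\Phi$ is the standard Gaussian upper tail. "With high probability" (w.h.p.) means with probability tending to one.

For $J\subseteq[n]$, let $P_J=\{x\in P:J_+(x)\subseteq J\}$. If $P_J\ne\emptyset$, let $x(w;J)$ be its point at which $(w^Tx,x_1,\dots,x_n)$ is lexicographically least. This point is a vertex of $P$, so it has at most $m$ nonzero entries. *Solving* (1) means obtaining $x(w):=x(w;[n])$. Clearly,

$$J_+(x(w;J))\subseteq J'\subseteq J\quad\Longrightarrow\quad x(w;J')=x(w;J). \tag{2}$$

### 2.2 Gaussian polyhedral sets and weight rules

The following assumption is in force throughout.

**Assumption 2.1.** The matrix $A$ has independent $N(0,1)$ entries, $\pi:[k]\to[n]$ is a uniformly random injection, and $\xi_1\ge\dots\ge\xi_k>0$. These three objects are independent. The vector $x^*$ has support $S=\pi([k])$ and entries $x^*_{\pi(i)}=\xi_i$, and $b=Ax^*$. As $n\to\infty$,

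$$k\to\infty,\qquad \Lambda:=\log(n/k)\to\infty,\qquad \rho_n:=\frac{m}{2k\Lambda}\to\rho\in(0,\infty).$$

The function $v\mapsto\xi_{\lceil vk\rceil}$ converges in $L^2(0,1)$, in probability, to a nonrandom, continuous, positive, nonincreasing function $f$ on $(0,1)$.

Equal entries give $f\equiv1$. Absolute values of independent standard Gaussians give $f(v)=\overline\Phi^{-1}(v/2)$. In the proofs we condition on $\xi$ and assume that its profile is within $o(1)$ of $f$. Note that $k=o(m)$, $m=o(n)$ and $2^k=e^{o(m)}$.

We use four standard facts.

- **(F1)** Almost surely, any $m$ columns are independent, and $b$ lies in the span of fewer than $m$ columns only if they include those in $S$. Hence $x^*$ is the unique sparsest point, and every other vertex has exactly $m$ nonzero entries.
- **(F2)** W.h.p., $\|A_S^TA_S/m-I\|=o(1)$ [6]. We call this event $\mathcal G$.
- **(F3)** W.h.p., the columns outside $S$ positively span $\mathbb R^m$ [19].
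- **(F4)** A fixed vector in $\mathbb R^{n'}$ with at most $k'$ nonzero entries is the unique least $\ell_1$-norm solution of its $m'$ Gaussian measurements, except with probability at most
$$\exp\Big(-\tfrac12\big(\sqrt{m'-1}-\sqrt{2k'\log(n'/k')+2k'}\,\big)_+^2\Big)$$
[4, Corollary 3.3 and Proposition 3.10].

**Definition 2.2.** A *rule* chooses weights $w^1,w^2,\ldots\in\mathbb R^n_+$ and receives the iterates $x^t=x(w^t)$. It may use the law of the instance and an independent random seed $\omega$. It *succeeds* when some iterate equals $x^*$.

- In a *list*, $w^t$ depends only on $\omega$.
- In an *iterate-based rule*, $w^t$ is any measurable function of $\omega,x^1,\dots,x^{t-1}$.
- A *slack-based rule* also receives an optimal dual slack of each problem solved.

Started from $w^1=e$, the reweighting schemes cited in the introduction are iterate-based.

Our constructions use weights *restricted to $J$*, meaning that every entry outside $J$ equals a large number $\Gamma$. Suppose that $P_J\neq\emptyset$. Since $P$ has finitely many vertices, the iterate is $x(w;J)$ for all sufficiently large $\Gamma$. Each construction solves finitely many problems, so a deterministic $\Gamma=\Gamma_n$ has this effect on all of them w.h.p.

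### 2.3 The iteration exponent

Let $V(v)=\int_v^1f^2$.

**Definition 2.3.** A pair $0\le p<q<1$ is *blocked at $\rho$* if

$$\rho\log\frac{V(p)}{V(v)}\le v-p\qquad\text{for all }v\in[p,q]. \tag{3}$$

The *iteration exponent* is

$$E(\rho)=\sup\Big(\{0\}\cup\Big\{1-\frac{\rho f(q)^2}{V(p)}:\ (p,q)\text{ is blocked at }\rho\Big\}\Big). \tag{4}$$

The meaning is as follows. Suppose that the $pk$ largest entries have been identified. Under (3), the columns of ranks between $pk$ and $qk$ explain too little of $b$ to be recognized among the others. The rule must then reach columns of rank beyond $qk$ using only the old residual. Such a column is less correlated with that residual than about $k(n/k)^{1-\rho f(q)^2/V(p)}$ false columns.

**Lemma 2.4.** *The function $E$ is nonincreasing and $E<1$. With $\rho^*=\sup_vV(v)/f(v)^2$, it is positive for $\rho<\rho^*$ and zero for $\rho>\rho^*$. If $f\equiv1$, then $E(\rho)=\max\{0,1-\rho\}$.*

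*Proof.* Monotonicity is immediate. A blocked pair satisfies $f(q)^2\ge V(q)\ge e^{-1/\rho}V(p)$, so $E<1$.

The left side of (3) has derivative $\rho f(v)^2/V(v)$. If $\rho>\rho^*$, this exceeds one everywhere, and no pair is blocked. If $\rho<\rho^*$, it is below one at some $p$. Then $(p,q)$ is blocked for $q$ near $p$ and contributes a positive value to (4).

For $f\equiv1$, a blocked pair contributes $1-\rho/(1-p)$. When $\rho<1$, the pair $(0,q)$ is blocked for small $q$. □

For absolute Gaussian entries, $\rho^*=\max_{z>0}z^{-2}\,\mathbb E[g^2;|g|\le z]\approx0.214$, where $g\sim N(0,1)$. The ratio $f^2/V$ is familiar from successive detection [8], and related thresholds arise for message passing at sublinear sparsity [17].

## 3 A lower bound for weights defined by iterates

**Theorem 3.1.** *Let $(p,q)$ be blocked at some $\rho'>\rho$, and let $0\le c<1-\rho f(q)^2/V(p)$ and $\delta>0$. For every iterate-based rule, w.h.p. the supports of the first $(n/k)^c$ iterates together contain fewer than $\delta k$ of the indices $\pi(i)$ with $i>qk$.*

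*Consequently, if $c<E(\rho+)$, every iterate-based rule succeeds within $(n/k)^c$ problems with probability $o(1)$. Both statements remain true if the rule is also given $b$ and every column that has occurred in the support of an iterate.*

The obstacle is that one linear program can bring in all $k$ true columns at once. The joint law of these columns and $b$ is singular with respect to any model in which they are independent. The next lemma reduces success to an event involving any prescribed smaller number of true columns. Its exchange step is in the spirit of the sampling methods for linear programming in [5, 11].

Fix a rule and a number $T$. The *run on $J$* is the execution in which $x(w)$ is replaced by $x(w;J)$. Let $U(J)$ be the union of the supports of its first $T$ iterates, with $U(J)=\emptyset$ if $P_J=\emptyset$. Then $|U(J)|\le mT$.

**Lemma 3.2.** *Assume the conclusions of (F1) and (F3). Let $S_2\subseteq S$ and $1\le h<|S_2|$. If $|U([n])\cap S_2|\ge h$, then there is a set $D\subseteq S_2$ with $|D|=h$ and*

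$$D\subseteq U\big(([n]\setminus S_2)\cup D\big).$$

*Proof.* Let $t$ be the first iteration by which at least $h$ indices of $S_2$ have occurred. Let $D_0$ consist of those that occurred earlier. Put

$$W=([n]\setminus S_2)\cup D_0,\qquad w=w^t,\qquad h'=h-|D_0|\ge1.$$

By (2) and induction, the run on any $J\supseteq W$ has the same first $t-1$ iterates as the original run. Its $t$th weight is therefore $w$.

Call $C\subseteq S_2\setminus D_0$ *active* if $C\subseteq J_+(x(w;W\cup C))$. The empty set is active. Among active sets with $|C|<h'$, choose one for which $z=x(w;W\cup C)$ is lexicographically best.

The iterate $x^t$ has at least $h'$ nonzero entries outside $W$, so $z\ne x^t$. Also $z\ne x^*$, because $W\cup C$ omits part of $S_2$. Hence $z$ is a nondegenerate vertex that is not lexicographically optimal in $P$. Some edge leaving $z$ therefore improves the lexicographic objective, and this edge introduces exactly one new index $j$.

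It follows that $z'=x(w;W\cup C\cup\{j\})$ is strictly better than $z$. By (2), the set $C'=J_+(z')\setminus W$ is active. Moreover, $|C'|\le|C|+1\le h'$. The choice of $C$ forces $|C'|=h'$, and $D=D_0\cup C'$ has the required property. □

We now bound the probability of the reduced event by a change of measure. The likelihood ratio is split according to overlap with the true support, a device used for sparse regression in [10, 16].

*Proof of Theorem 3.1.* Put $g=\rho f(q)^2/V(p)$, $\varepsilon=1-g-c>0$ and $T=\lfloor(n/k)^c\rfloor$. Divide the ranks into

$$K_0=\{i\le pk\},\qquad K_1=\{pk<i\le qk\},\qquad K_2=\{i>qk\}.$$

It suffices to treat small $\delta$. We assume $\delta<1-q$ and $\delta f(q)^2<V(q)/2$, and put $h=\lceil\delta k\rceil$. For $L\subseteq K_2$ with $|L|=h$, define

$$J=[n]\setminus\pi(K_2\setminus L),\qquad \mathcal E_L=\{\pi(L)\subseteq U(J)\}.$$

There are at most $2^k$ sets $L$. By Lemma 3.2 with $S_2=\pi(K_2)$, it is enough to prove that, uniformly in $L$,

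$$\mathbb P(\mathcal E_L\cap\mathcal G)\le\exp\big(-(\delta\varepsilon/4-o(1))k\Lambda\big). \tag{5}$$

(i) *A comparison law.* The event $\mathcal E_L$ is determined by $Z=(\omega,\pi|_{K_0\cup K_2},A_J,b)$. Put

$$b'=b-\sum_{i\in K_0}\xi_ia_{\pi(i)},\qquad \sigma^2=\sum_{i\notin K_0}\xi_i^2.$$

Let $\mathbb Q$ be the law of $Z$ obtained by drawing $b'\sim N(0,\sigma^2I)$ independently of $(\omega,\pi,A)$. Under $\mathbb Q$, given all other components of $Z$, the set $\pi(L)$ is uniform among the $h$-subsets of $J\setminus\pi(K_0)$. The run on $J$ does not depend on it. Since $m/k=O(\Lambda)$,

$$\mathbb Q(\mathcal E_L)\le\Big(\frac{mT}{n-k}\Big)^h\le\exp\big(-\delta(g+\varepsilon-o(1))k\Lambda\big). \tag{6}$$

Let $\varphi_\nu$ be the density of $N(0,\nu I)$ on $\mathbb R^m$, and let $\nu=\sum_{K_2\setminus L}\xi_i^2>0$. The true law of $Z$ has the following density with respect to $\mathbb Q$:

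$$\mathcal L=\mathbb E_{\pi'}\,\frac{\varphi_\nu\big(b'-\sum_{i\in L}\xi_ia_{\pi(i)}-\sum_{i\in K_1}\xi_ia_{\pi'(i)}\big)}{\varphi_{\sigma^2}(b')}. \tag{7}$$

Here $\pi'$ is a uniform injection of $K_1$ into $[n]\setminus\pi(K_0\cup K_2)$.

(ii) *The size of $\mathcal L$ under the true law.* Condition on $(\pi,A_S)$ in $\mathcal G$. For a given $\pi'$, let $N=\{i\in K_1:\pi(i)\in\pi'(K_1)\}$.

Averaging the numerator of (7) over the columns outside $S$ gives $\varphi_{\nu'}(z)$ for some $\nu'\ge\nu$. The vector $z$ is a combination of the true columns, and its coefficient on $a_{\pi(i)}$ is $\xi_i$ for every $i\notin K_0\cup L\cup N$. Thus

$$\|z\|^2\ge(1-o(1))\,m\sigma_N^2,\qquad \sigma_N^2:=\sum_{i\notin K_0\cup L\cup N}\xi_i^2.$$

For fixed $z$, the value $\varphi_{\nu'}(z)$ is largest at $\nu'=\|z\|^2/m$. Also $\|b'\|^2=(1+o(1))m\sigma^2$. Therefore

$$\frac{\varphi_{\nu'}(z)}{\varphi_{\sigma^2}(b')}\le\Big(\frac{\sigma^2}{\sigma_N^2}\Big)^{m/2}e^{o(m)}.$$

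A given set $N$ arises with probability at most $(k/(n-k))^{|N|}$, and there are at most $2^k$ such sets. Hence

$$\mathbb E[\mathcal L\mid\pi,A_S]\le e^{o(m)}\max_{N\subseteq K_1}e^{-|N|\Lambda}\big(\sigma^2/\sigma_N^2\big)^{m/2}. \tag{8}$$

Write $v=p+|N|/k$. The ordering of the $\xi_i$ gives

$$\sigma^2=kV(p)+o(k),\qquad \sigma_N^2\ge k\big(V(v)-\delta f(q)^2\big)-o(k).$$

Since $(p,q)$ is blocked at $\rho'$, the logarithm of (8), divided by $k\Lambda$, is at most

$$\max_{p\le v\le q}\Big\{-\Big(1-\frac\rho{\rho'}\Big)(v-p)-\rho\log\Big(1-\frac{\delta f(q)^2}{V(v)}\Big)\Big\}+o(1). \tag{9}$$

Choose $v_0\in(p,q)$ with $\rho f(q)^2/V(v_0)\le g+\varepsilon/3$. For $v\le v_0$, the expression in braces is at most $\delta(g+\varepsilon/3)+O(\delta^2)$. For $v\ge v_0$, it is negative once $\delta$ is small. Thus, for small $\delta$,

$$\mathbb E[\mathcal L\,\mathbf 1_{\mathcal G}]\le\exp\big((\delta(g+\varepsilon/2)+o(1))k\Lambda\big). \tag{10}$$

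(iii) *Conclusion.* Let $\lambda=\exp(\delta(g+3\varepsilon/4)k\Lambda)$. Then

$$\mathbb P(\mathcal E_L\cap\mathcal G)\le\lambda\,\mathbb Q(\mathcal E_L)+\mathbb P(\{\mathcal L>\lambda\}\cap\mathcal G).$$

Now (5) follows from (6), (10) and Markov's inequality. The argument applies unchanged when the rule reads $b$ and the columns in the supports of its iterates. Those columns are part of $A_J$, and they are the same in the runs compared in Lemma 3.2.

Finally, let $c<E(\rho+)$. Some pair blocked at some $\rho'>\rho$ satisfies $c<1-\rho'f(q)^2/V(p)$. The first statement applies to this pair with $\delta<1-q$, and it rules out success. □

## 4 A rule that attains the exponent

The rule in this section sees only the iterates. It reconstructs the columns it needs, in coordinates relative to one basis.

### 4.1 Construction

Let $R_0$ be the first $m^2$ indices and $R$ the next $m^2$. The first iterate will have a support $B\subseteq R_0$ of size $m$, and so it reveals $A_B^{-1}b$. Call column $j$ *known* once $A_B^{-1}a_j$ has been computed. The columns in $B$ are known. If the support of an iterate contains exactly one unknown column, the equation $Ax=b$ makes that column known.

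Put $H=A_RA_R^T/m^2$ and $\|z\|_H^2=z^TH^{-1}z$. Once the columns in $R$ are known, the corresponding inner product can be evaluated from coordinates in the basis $A_B$. Let $r_I$ be the residual of $b$ after projection, in this inner product, onto the span of $A_I$.

**Algorithm 4.1.** Let $\eta>0$ and $\theta\in(0,1)$ be given, and put $\tau=\sqrt{2\theta\Lambda}$.

- *Initialization.* Solve (1) with $e$ restricted to $R_0$, and let $B$ be the support obtained. For each $i\in B$ and $j\in R$, solve (1) with $e_i$ restricted to $B\cup\{j\}$.

- *Step 1.* Among sets $I$ of at most $k$ known columns, choose one that minimizes
$$\mathcal C(I)=\rho_n\log\frac{\|r_I\|_H^2}{mk}+(1+\eta)\frac{|I|}{k}.$$

- *Step 2.* Solve (1) with weight $0$ on $I$ and $1$ elsewhere. Stop if the iterate has at most $k$ nonzero entries.

- *Step 3.* Put $y=H^{-1}r_I/\|r_I\|_H$ and $R^+=\{i\in R:a_i^Ty\ge0\}$. Let $Q$ be the set of unknown columns. Repeatedly solve
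$$\min\Big\{\sum_{i\in R^+}(a_i^Ty)x_i+\tau\sum_{j\in Q}x_j:\ x\in P_{R^+\cup Q}\Big\}. \tag{11}$$
When the value is at least $b^Ty$, return to Step 1. Otherwise, for each $j\in Q$ in the support obtained, solve (11) with $\{j\}$ in place of $Q$, and then delete $j$ from $Q$.

### 4.2 Guaranteed performance

**Theorem 4.2.** *Suppose that $k\le n^{1/4}$ and $c>E(\rho-)$. For suitable $\eta$ and $\theta$, Algorithm 4.1 w.h.p. succeeds within $m^3(n/k)^c$ problems. Hence, if $k=n^{o(1)}$ and $E$ is continuous at $\rho$, the best iterate-based rule needs $n^{E(\rho)+o(1)}$ problems.*

We assume $k\le n^{1/4}$ in the next four lemmas. Since $km^2=o(n)$, we may condition on $S\cap(R_0\cup R)=\emptyset$. W.h.p., $\|H-I\|=o(1)$ [6].

Intersections of two halfspaces have VC dimension $O(m)$. By the uniform law of large numbers [18], the following therefore holds w.h.p. for every fixed $\kappa>0$:

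- **(F5)** Every intersection of two open halfspaces with Gaussian measure at least $\kappa$ contains a column from $R_0$ and a column from $R$.

**Lemma 4.3.** *W.h.p., the initialization makes every column in $R$ known.*

*Proof.* By (F5), the columns in $R_0$ positively span $\mathbb R^m$, so $P_{R_0}\ne\emptyset$. By (F1), $|B|=m$.

Fix $j\in R$ and let $d=A_B^{-1}a_j$. On $P_{B\cup\{j\}}$ we have $x_B=A_B^{-1}b-x_jd$. If $d_i>0$, the minimizer of $x_i$ has $x_j>0$, and column $j$ becomes known. It remains to exclude $d\le0$.

The first problem has the dual solution $y^0=A_B^{-T}e$, which satisfies $A_{R_0}^Ty^0\le e$. So $\|y^0\|\le1$ by (F5). If $d\le0$, then $\|d\|_1=|a_j^Ty^0|$, and

$$\|a_j\|^2=a_j^TA_Bd\le|a_j^Ty^0|\,\max_{i\in B}|a_i^Ta_j|.$$

The column $a_j$ is independent of $(A_{R_0},b)$. W.h.p., for all $j\in R$, the right side is $O(\sqrt m\log m)$ and the left side is at least $m/2$. This is a contradiction. □

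**Lemma 4.4.** *Fix $\kappa>0$. W.h.p., whenever $\|r_I\|_H\ge\kappa\|b\|$, Step 3 makes known every column with $a_j^Ty>\tau$. It uses $O\big(m^3+mk(n/k)^{1-\theta+o(1)}\big)$ problems.*

*Proof.* We have $\|y\|=1+o(1)$ and $b^Ty=\|r_I\|_H$. The angle between $b$ and $y$ is thus at most a constant smaller than a right angle.

We claim that $b$ is interior to the cone generated by $A_{R^+}$. Otherwise there is a vector $z\ne0$ with $b^Tz\ge0$ and $A_{R^+}^Tz\le0$. The wedge $\{a:a^Ty>0,\ a^Tz>0\}$ then contains no column from $R$. But the angle between $y$ and $z$ is bounded away from a straight angle, so the measure of this wedge is bounded below. This contradicts (F5).

On the feasible set of (11), the objective equals

$$b^Ty+\sum_{j\in Q}(\tau-a_j^Ty)x_j.$$

Call $j$ *large* if $a_j^Ty>\tau$. By the claim, any single $x_j$ with $j\in Q$ can be made positive while the others in $Q$ stay zero. So the optimal value is below $b^Ty$ exactly when $Q$ contains a large index. In that case the optimal support contains a large index, and the problem with this index alone makes it known. Each round therefore finds a large index using at most $m+1$ problems.

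For fixed $I$, the vector $y$ depends only on $(A_I,A_R,b)$. Each column outside $I\cup R\cup S$ is independently large with probability at most $(n/k)^{-\theta+o(1)}$. By Chernoff's bound, more than $6k(n/k)^{1-\theta+o(1)}+m^2$ of them are large with probability at most $2^{-m^2}$. A union bound over the $e^{O(m)}$ sets $I$ completes the proof. □

The next lemma limits how much false columns can reduce the residual. For $D\subsetneq S$, put

$$b_D=A_{S\setminus D}\,x^*_{S\setminus D},\qquad V_D=\frac{\|x^*_{S\setminus D}\|^2}{k},\qquad \psi(D)=\rho_n\log V_D+(1+\eta)\frac{|D|}k.$$

**Lemma 4.5.** *W.h.p., uniformly over $D\subsetneq S$ and $F\subseteq[n]\setminus S$ with $|F|\le k$,*

$$\mathcal C(D)=\psi(D)+o(1),\qquad \rho_n\log\frac{\|r_{D\cup F}\|_H^2}{\|b_D\|_H^2}\ge-\frac{|F|}k-o(1). \tag{12}$$

*In particular, $\mathcal C(D\cup F)\ge\psi(D)+\eta|F|/k-o(1)$.*

*Proof.* Since $H=I+o(1)$, we may use the Euclidean distance $d(I)$ from $b$ to the span of $A_I$. On $\mathcal G$, both $d(D)^2$ and $\|b_D\|^2$ equal $(1+o(1))mkV_D$. This proves the first relation and settles $F=\emptyset$.

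Given $A_S$, the ratio $d(D\cup F)^2/d(D)^2$ has the law $\mathrm{Beta}(a,|F|/2)$, where

$$a=(m-|D|-|F|)/2=(1-o(1))m/2.$$

This law stochastically dominates $\mathrm{Beta}(a,k)$. So the ratio is at most $z$ with probability at most $z^a\binom{a+k-1}{k-1}=z^ae^{o(m)}$.

There are at most $2^k$ sets $D$ and at most $e^{\ell\Lambda+k}$ sets $F$ of size $\ell$. For any fixed $\varepsilon>0$, take $z=\exp(-2\ell\Lambda/m-\varepsilon)$. The union bound over $D$, $F$ and $\ell$ is then $e^{-\varepsilon m/2+o(m)}$, which proves the second relation. □

**Lemma 4.6.** *Let $\rho'=\rho/(1+\eta)$, $0<\theta<1-E(\rho')$ and $\gamma\in(0,1)$. There is a constant $\zeta>0$ such that every $p\in[0,1-\gamma]$ admits a number $q\in(p,1)$, taken from a fixed finite set, with*

$$\rho\log\frac{V(p)}{V(q)}\ge(1+\eta)(q-p)+\zeta,\qquad \frac{\rho f(q)^2}{V(p)}\ge\theta+\zeta. \tag{13}$$

*Proof.* Fix $p$. Let $q_0\ge p$ be the largest number such that (3), with $\rho'$ in place of $\rho$, holds on $[p,q_0]$. Since $V(v)\to0$ as $v\to1$, we have $q_0<1$. There are numbers $q>q_0$ arbitrarily near $q_0$ with $\rho'\log(V(p)/V(q))>q-p$.

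If $q_0>p$, then $(p,q_0)$ is blocked at $\rho'$, so $\rho'f(q_0)^2/V(p)\ge1-E(\rho')>\theta$. If $q_0=p$, the mean value theorem gives $\rho'f(p+)^2/V(p)\ge1>\theta$.

In both cases, some $q$ satisfies (13) strictly with $\zeta=0$. The same $q$ works, with a positive margin, throughout a neighborhood of $p$. Compactness of $[0,1-\gamma]$ completes the proof. □

*Proof of Theorem 4.2.* Choose $\eta>0$ so that $\rho'=\rho/(1+\eta)$ satisfies $E(\rho')<c$. Choose $\theta$ with $\max\{0,1-c\}<\theta<1-E(\rho')$, and put $\gamma=\min\{\rho,1\}/100$.

First we show that w.h.p. Step 2 returns $x^*$ for every $I$ satisfying

$$|I|\le k,\qquad|S\setminus I|\le2\gamma k,\qquad|I\setminus S|\le\gamma k. \tag{14}$$

For fixed $I$, project out the span of $A_I$. This leaves $m-|I|$ Gaussian measurements of the part of $x^*$ outside $I$. By (F4), that part is the unique least $\ell_1$-norm solution, except with probability $e^{-m/3}$. The entries in $I$ are then determined by (F1). There are at most $e^{m/200+o(m)}$ sets satisfying (14), so a union bound proves the claim.

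Now let $I=D\cup F$ be chosen in Step 1, where $D=I\cap S$. If $D=S$, then $I=S$ and Step 2 succeeds. Otherwise, $\mathcal C(I)\le\mathcal C(D)$ and Lemma 4.5 give

$$|F|=o(k),\qquad \mathcal C(I)=\psi(D)+o(1).$$

If $V_D<V(1-\gamma)$, then $|S\setminus D|\le2\gamma k$ for large $n$. So (14) holds and Step 2 succeeds.

Suppose instead that $V_D\ge V(1-\gamma)$. Then $V_D=V(p)+o(1)$ for some $p\in[0,1-\gamma]$. Since $V_D\ge V(|D|/k)-o(1)$, we have $|D|\ge pk-o(k)$. Therefore

$$\mathcal C(I)\ge\rho\log V(p)+(1+\eta)p-o(1). \tag{15}$$

The vector $r_I$ is an $H$-orthogonal projection of $b_D$. By (12), it retains a fraction $1-o(1)$ of the norm of $b_D$. Hence $y=b_D/\|b_D\|+o(1)$, and Lemma 4.4 applies. By (F2),

$$\sum_{j\in S\setminus D}\Big(\frac{a_j^Ty}{\sqrt{2\Lambda}}-x_j^*\sqrt{\frac{\rho_n}{V_D}}\Big)^2=o(m/\Lambda)=o(k). \tag{16}$$

Take $q$ from Lemma 4.6. By (16) and the second inequality in (13), all but $o(k)$ of the indices $\pi(i)$ with $i\le qk$ either lie in $D$ or satisfy $a_{\pi(i)}^Ty>\tau$. Let $D'$ be the set of these indices. They are all known after Step 3.

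By the $L^2$-convergence of the profile, any $o(k)$ entries of $x^*$ have squared norm $o(k)$. So $V_{D'}=V(q)+o(1)$. By (13) and (15),

$$\mathcal C(D')\le\rho\log V(q)+(1+\eta)q+o(1)\le\mathcal C(I)-\zeta+o(1).$$

Thus each unsuccessful pass lowers the minimum in Step 1 by at least $\zeta/2$. This minimum starts at no more than $\rho\log V(0)+o(1)$. By (15), it is at least $\rho\log V(1-\gamma)-o(1)$ in every unsuccessful pass. The number of passes is therefore bounded.

The initialization uses $m^3+1$ problems. Since $c>1-\theta$, Lemma 4.4 gives the stated total. The last assertion follows by combining this bound with Theorem 3.1. □

## 5 Weights chosen with less or more information

### 5.1 Weights fixed in advance

Without the iterates, the number of weights needed is exponential in $k\Lambda$ and does not depend on $f$ to leading order.

**Theorem 5.1.** *Let $\rho<1$. If $c<1-\rho$, every list of at most $(n/k)^{ck}$ weights succeeds with probability $o(1)$. If $c>1-\rho$, some list of that length succeeds w.h.p.*

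Put $\mu=k\Lambda^3$, so that $\mu=o(n)$. For $w>0$, define $\varrho_w>0$ by $\sum_j\overline\Phi(w_j/\varrho_w)=\mu$.

**Lemma 5.2.** *For large $n$ and fixed $w>0$, with probability at least $1-e^{-\mu/4}$, every $y$ with $A^Ty\le w$ satisfies $\|y\|<\varrho_w$.*

*Proof.* We use the double-sample argument of [18]. Let $A'$ be an independent copy of $A$. Suppose that $A^Ty\le w$ and $\|y\|\ge\varrho_w$. By Chebyshev's inequality, with conditional probability at least $1/2$, at least $\mu/2$ of the inequalities $(a_j')^Ty\le w_j$ fail.

As $y$ varies, the $2n$ inequalities have at most $\sum_{i\le m}\binom{2n}{i}=e^{O(k\Lambda^2)}$ patterns of failure. Exchange $a_j$ and $a_j'$ independently with probability $1/2$ for each $j$. A pattern with at least $\mu/2$ failures has all of them in $A'$ with probability at most $2^{-\mu/2}$. The exceptional probability is thus at most $2e^{O(k\Lambda^2)}2^{-\mu/2}\le e^{-\mu/4}$. □

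*Proof of Theorem 5.1.* Condition on the seed. Adding $(\delta,\delta^2,\dots,\delta^n)$ to every weight, with $\delta=\delta_n$ small enough, w.h.p. changes no iterate. So we may assume that all weights are positive. By a union bound, the conclusion of Lemma 5.2 holds w.h.p. for the whole list.

If $x^*$ solves (1), complementary slackness gives a dual feasible $y$ with $A_S^Ty=w_S$. Fix $\varepsilon>0$ and put $u=w/\varrho_w$. On $\mathcal G$, we obtain $\|u_S\|^2\le(1+\varepsilon)m$.

For $z\ge0$ we have $e^{-(1+\varepsilon)z^2/2}\le C_\varepsilon\overline\Phi(z)$. So the number of $k$-sets $S$ with $\|u_S\|^2\le(1+\varepsilon)m$ is at most

$$e^{(1+\varepsilon)^2m/2}\sum_{|S|=k}\prod_{j\in S}e^{-(1+\varepsilon)u_j^2/2}\le e^{(1+\varepsilon)^2m/2}\frac{(C_\varepsilon\mu)^k}{k!}=e^{((1+\varepsilon)^2\rho+o(1))k\Lambda}.$$

The support is uniform among at least $e^{k\Lambda}$ sets. For $c<1-\rho$ and small $\varepsilon$, a union bound over the list proves the first statement.

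For the second, choose $\rho''\in(0,\rho)$ with $1-\rho''<c$. Use the weight $e$ restricted to independent uniform sets of size $n'=\lceil k(n/k)^{\rho''}\rceil$. Each set contains $S$ with probability at least

$$\big((n'-k)/n\big)^k=e^{-(1-\rho''+o(1))k\Lambda}.$$

So w.h.p. one of them does. By (F4), the first such set w.h.p. returns $x^*$. □

### 5.2 Weights computed from dual slacks

**Theorem 5.3.** *If $k\le n^{1/4}$, then for every $\rho>0$ some slack-based rule w.h.p. succeeds within $k+3$ problems.*

*Proof.* As in Section 4, assume that $S\cap R_0=\emptyset$, and use one problem to obtain the basis $B\subseteq R_0$. For $k+1$ indices $i\in B$, solve (1) with $e_i$ restricted to $B$.

Each of these problems has the same nondegenerate solution. Its dual solution $y$ is therefore unique, and $w-s=A^Ty$ is the row of $A_B^{-1}A$ indexed by $i$. The rule thus learns $Y^TA$ and $Y^Tb>0$, where $Y\in\mathbb R^{m\times(k+1)}$ has full column rank and depends only on $(A_{R_0},b)$.

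Let $J\ne S$ be a $k$-set disjoint from $R_0$. Since $J$ omits a true column, $A_J$ has a density conditionally on $(A_{R_0},b)$. Almost surely, $Y^Tb$ is then outside the range of $Y^TA_J$. It does lie in the range of $Y^TA_S$, so exhaustive search identifies $S$. The weight that is $0$ on $S$ and $1$ elsewhere returns $x^*$. □

For example, take equal entries, $k=\lceil\log n\rceil$ and $\rho=1/2$. With dual slacks, $\lceil\log n\rceil+3$ problems suffice. With iterates alone, $n^{1/2+o(1)}$ are needed.

Algorithm 3.3 of [22] reads all of $A$, so it is not iterate-based. Starting from the $\ell_1$-solution $x^0$, it maximizes $b^Ty+\alpha\mathcal F_\varepsilon(s)$ subject to

$$s=w-A^Ty\ge0,\qquad b^Ty\le1,\qquad (x^0)^Tw\le M,\qquad 0\le w\le M^*e.$$

It then solves (1) with the resulting weight $\widetilde w$. Theorem 3.1 still has a consequence for this method.

**Corollary 5.4.** *Let all $\xi_i=1$ and $\rho<1$, and let $\mathcal F_\varepsilon$ be strictly increasing in each coordinate. W.h.p., Algorithm 3.3 of [22], started from the weight $e$, fails to return $x^*$ for every choice of positive parameters.*

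*Proof.* The $\ell_1$-solution is almost surely unique, so $x^0=x(e)$. Theorem 3.1, with $c=0$, $p=0$ and arbitrarily small $q$ and $\delta$, gives $|S\cap J_+(x^0)|=o(k)$ w.h.p.

Since $\varrho_e\sim(2\Lambda)^{-1/2}$, duality and Lemma 5.2 give

$$e^Tx^0\le\|b\|\varrho_e=(\sqrt\rho+o(1))k.$$

Outside $J_+(x^0)$ we have $\widetilde w_j=M^*$, because otherwise $w_j$ and $s_j$ could be increased together. Hence

$$\widetilde w^Tx^*\ge(1-o(1))M^*k>M^*e^Tx^0\ge\widetilde w^Tx^0,$$

and $x^*$ does not solve the final problem. □

## 6 Conclusions

For Gaussian polyhedral sets with $k=n^{o(1)}$, formula (4) gives the iteration exponent of the best iterate-based rule at every continuity point. Below $\rho^*$, no such rule succeeds in $n^{o(1)}$ iterations. The dual slacks contain enough information to reach an optimal weight in $k+3$ problems, although the convex relaxation of [22] does not extract it when the entries are equal.

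Two questions remain. When $k$ is a power of $n$ with $k\le n^{1/4}$, our bounds for iterate-based rules differ by a factor of about $m^3$, and for larger $k$ we have only the lower bound. We also do not know whether the advantage of dual slacks can be realized in polynomial time for general entries.
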